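# Federated Learning with Unevenly Spread Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients hold different mixtures of classes, the weights learned by FedAvg diverge from those of centralized training. This divergence is usually attributed to the earth mover's distance (EMD) between each client's label distribution and the population's, which gives only an upper bound. We ask which function of the label distributions the divergence actually equals, and we answer for a softmax layer trained with cross-entropy on overlapping classes. With $T$ local steps, FedAvg lowers the bias of class $j$ by the Jensen gap of $\log(1+Tp_j^{(k)})$ over the clients $k$, where $p_j^{(k)}$ is the local frequency of the class. The remainder is bounded independently of $T$, the number of clients and their label distributions. The formula always holds at the first synchronization, and it holds at every synchronization under an explicit condition. Without that condition, it still determines the long-run divergence up to constants. In particular, two partitions with EMD 0.2 on every client can give Bayes accuracy and chance accuracy. Finally, we show that sharing a fraction $\varepsilon$ of the data acts like capping $T$ at order $1/\varepsilon$, and that the server can remove the leading term without shared data.

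## 1 Introduction

Federated learning trains one model on data that stays on many devices. Its standard algorithm, FedAvg, was introduced by McMahan *et al.* [1]: each client takes $T$ gradient steps, and a server averages the results. A device seldom sees the classes in their population proportions, and some classes may be rare on it or absent.

Zhao *et al.* [2] studied this situation through the *weight divergence*, the distance between the federated and the centralized weights. They bounded it by the clients' EMD times a factor exponential in the number of steps, and they proposed to reduce it by sharing a little data. In their experiments, partitions with equal EMD gave nearly equal accuracy. Those partitions were built by cyclically shifting a single label distribution, so every class was spread over the clients in the same way. This leaves open what happens when classes are spread differently, and what quantity then determines the divergence.

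Later theory has mostly measured heterogeneity through gradients and Hessians. Patel *et al.* [3, 4] proved worst-case upper and lower bounds in these terms. Lucchetti and Völp [5] sharpened the one-round drift bound by using the cancellation in the first local step. Li *et al.* [6] showed that a shuffled fraction $\varepsilon$ of the data multiplies the squared gradient dissimilarity by $(1-\varepsilon)^2$. For a given instance, Pathak and Wainwright [7] and Charles and Konečný [8] described the limit of FedAvg on quadratic losses, and Mangold *et al.* [9] expanded it in the step size on strongly convex losses. These descriptions do not cover long local training with cross-entropy, where a client that lacks a class has no minimizer.

More is known about logistic regression on one machine. Prentice and Pyke [10] showed that changing the class proportions in a well-specified model changes only the intercepts. Owen [11] showed that, as one class becomes infinitely rare, the fitted slope has a finite limit described by an exponential tilt. Soudry *et al.* [12] and Ji and Telgarsky [13] showed that gradient descent escapes logarithmically along a ray when no minimizer exists. We borrow the tilt from [11], and from [12] the idea of subtracting an explicit logarithmic path. These works treat a fixed dataset or an exact minimizer. For FedAvg we need an estimate that is uniform over label distributions and over starting points that grow with $T$.

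In Section 2 we give two partitions with equal EMD and opposite outcomes. In Section 3 we prove the uniform estimate and derive from it a formula for the weight divergence. To our knowledge, it is the first two-sided estimate of this divergence in terms of the label distributions alone, and it holds for each instance rather than in the worst case. In Section 4 we use it to quantify data sharing and to propose a correction at the server.

## 2 FedAvg on Partitions with Equal EMD

### 2.1 Setup

We use the label-skew model of [2], with exact gradients. There are $C\ge2$ classes, and class $j$ has input distribution $P_j$ on a compact subset of $\mathbb R^d$. Client $k$ has aggregation weight $\pi_k>0$, with $\sum_k\pi_k=1$, and label distribution $p^{(k)}$. We call the list of pairs $(\pi_k,p^{(k)})$ the *label table*. The population distribution is $p=\sum_k\pi_kp^{(k)}$, and the EMD of client $k$ is $\sum_j|p^{(k)}_j-p_j|$.

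The model is a softmax layer with biases. Let $\phi=(x,1)$, with $|\phi|\le B$, and let $\mathbf e=(0,\dots,0,1)$. For a matrix $w$ with rows $w_1,\dots,w_C\in\mathbb R^{d+1}$ and a label distribution $q$, put
$$f_j(x,w)=\frac{e^{w_j\cdot\phi}}{\sum_ie^{w_i\cdot\phi}},\qquad \ell_q(w)=-\sum_jq_j\,\mathbb E_{P_j}\log f_j(x,w).$$
Adding one vector to all rows does not change the model. We therefore write $\|w\|^2=\sum_j|w_j-\bar w|^2$, where $\bar w$ is the mean row. Likewise $\|v\|^2=\sum_j(v_j-\bar v)^2$ for $v\in\mathbb R^C$. The matrix with rows $v_j\mathbf e$, which consists of biases only, is denoted by $v\otimes\mathbf e$.

Fix a learning rate $0<\eta\le1/B^2$. In each round, client $k$ takes $T$ gradient steps on $\ell_{p^{(k)}}$ from the server's model. At the $m$-th synchronization the server forms $w^{(f)}_{mT}=\sum_k\pi_kw^{(k)}_{mT}$. Centralized gradient descent on $\ell_p$ produces $w^{(c)}_t$. Both start from the same $w_0$, whose rows sum to zero. Gradient steps preserve this property, so
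$$\mathrm{div}_m=\|w^{(f)}_{mT}-w^{(c)}_{mT}\|$$
is the ordinary Euclidean weight divergence.

Let $\mu=\frac1C\sum_jP_j$. We make three assumptions throughout.

- **Overlap.** There is $\kappa>0$ with $dP_j/d\mu\ge\kappa$ for all $j$.
- **Centered inputs.** The convex hull of the support of $\mu$ contains a ball of radius $r>0$ about the origin. Unless the inputs lie in a hyperplane, subtracting their mean achieves this. We put $\rho_0=r/\sqrt{1+r^2}$.
- **No globally rare class.** We have $p_j\ge p_{\min}>0$ for all $j$. The local frequencies $p_j^{(k)}$ are unrestricted.

The model is *well specified* if the population posterior equals $f(\cdot,w^*)$ for some $w^*$. This implies overlap, and we assume it only where stated.

### 2.2 Two Partitions

Take ten classes and a well-specified model with $r\ge0.12$.

- Partition I has ten clients of equal weight. Each lacks a different class and is uniform on the other nine.
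- Partition II has nine clients of equal weight. Each lacks a different one of the classes $2,\dots,10$. It gives mass $1/10$ to class 1 and mass $9/80$ to each of its other eight classes.

Both partitions have a uniform population, nine classes per client, and the same EMD. Table 1 lists their outcomes, which are proved in Section 3.2.

**Table 1.** FedAvg as $T\to\infty$, uniformly over all rounds $m\ge1$.

| Partition | EMD of each client | Weight divergence | Accuracy |
|---|---|---|---|
| I | 0.2 | $0.1\,\lVert w^*\rVert+o(1)$ | tends to the Bayes accuracy |
| II | 0.2 | $(\log T)/\sqrt{90}+O(1)$ | exactly 10% for large $T$ |

The Bayes accuracy can be arbitrarily close to 100%. For example, take ten equally spaced points $x_j$ on the unit circle, and let $P_j(x_i)\propto e^{\lambda x_i\cdot x_j}$ with $\lambda$ large.

## 3 Weight Divergence due to Uneven Spread

EMD compares the classes within a client. Table 1 suggests comparing the clients within a class. Define
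$$\Gamma_j=\log(1+Tp_j)-\sum_k\pi_k\log\big(1+Tp^{(k)}_j\big),\qquad D_T=\|\Gamma\|.\tag{1}$$
By Jensen's inequality $\Gamma_j\ge0$, with equality exactly when class $j$ has the same frequency on all clients. Thus $\Gamma_j$ measures how unevenly class $j$ is spread, and $D_T$ measures how much this varies between classes. Section 3.1 shows that $D_T$ is the leading term of the weight divergence. Section 3.2 computes the bounded remainder for well-specified models.

### 3.1 Mathematical Analysis

We begin with one client. For a label distribution $q$, let
$$L_T(q)=\big(\log(1+Tq_j)\big)_{j\le C},\qquad M_T(q)=\frac1C\sum_j\log(1+Tq_j).$$

**Proposition 3.1.** *Fix $0<\rho<\rho_0$. There is a constant $A$, depending only on $P_1,\dots,P_C$, $\eta$ and $\rho$, with the following property. For every $q$, every $T\ge0$ and every starting point $w$, the result $w_T$ of $T$ gradient steps on $\ell_q$ satisfies*
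$$\|w_T-L_T(q)\otimes\mathbf e\|\le\big(\|w\|-\rho M_T(q)\big)_++A.\tag{2}$$

Local training therefore writes $\log(1+Tq_j)$ into the bias of class $j$. Up to a bounded error, it also erases any starting point of norm at most $\rho M_T(q)$. The second effect lets us follow FedAvg through any number of rounds.

**Proposition 3.2.** *Fix $0<\rho<\rho_0$. There are constants $A$ and $T_0$, depending only on $P_1,\dots,P_C$, $\eta$, $\rho$, $p_{\min}$ and $w_0$, such that the following hold for every label table and every $T\ge T_0$.*

*(a) For $m=1$,*
$$\big\|w^{(f)}_{mT}-w^{(c)}_{mT}+\Gamma\otimes\mathbf e\big\|\le A,\qquad\text{and hence}\qquad|\mathrm{div}_m-D_T|\le A.\tag{3}$$

*(b) Eq. (3) holds for all $m\ge1$ if*
$$D_T\le\rho\,\min_kM_T(p^{(k)}).\tag{4}$$

*(c) Whether or not (4) holds, for all $m\ge1$,*
$$\tfrac12D_T-A\le\max(\mathrm{div}_m,\mathrm{div}_{m+1})\le A(1+D_T).$$

The proofs are in Appendices A.3 and A.4. We make three remarks on these propositions.

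**Remark 3.3.** The constants do not depend on the number of clients or on the smallest local frequency. The results therefore cover tables whose entries range over many orders of magnitude, such as the Dirichlet partitions of Hsu *et al.* [14]. A class whose local frequency is below $1/T$ behaves as if it were absent.

**Remark 3.4.** We always have $D_T\le\sqrt C\log(1+T)$. The divergence is thus at most logarithmic in $T$ and bounded in $m$, whereas the EMD bound of [2] is exponential in both. Part (c) shows that a divergence of order $D_T$ persists however many rounds are run. Since $\ell_p$ is Lipschitz and grows at least linearly (Eq. (8) below), the excess loss has the same order, up to additive constants.

**Remark 3.5.** In a *cyclic table*, $C$ clients of equal weight hold the $C$ shifts of one label distribution. Then $\Gamma_j$ does not depend on $j$, so $D_T=0$ whatever the EMD. The design used to validate EMD in [2] is therefore one in which the leading term vanishes.

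### 3.2 Exact Limits

Suppose now that the model is well specified. Appendix A.2 shows that there are vectors $\theta^*_j$ and a probability measure $\nu^*$ such that
$$dP_j=e^{\theta^*_j\cdot\phi}\,d\nu^*,\qquad\int\phi\,d\nu^*=\mathbf e.\tag{5}$$
Up to a common shift, $w^*$ has rows $\theta_j^*+(\log p_j)\mathbf e$.

**Proposition 3.6.** *Let $T\to\infty$ with the weights $\pi_k$ and the population $p$ fixed. The $p^{(k)}$ may depend on $T$. Suppose there are fixed sets $S_k$, of size $s_k$, such that $Tp^{(k)}_j\to\infty$ for $j\in S_k$ and $Tp^{(k)}_j\to0$ for $j\notin S_k$. Let $\Lambda^{(k)}$ have rows*
$$\Lambda^{(k)}_j=\begin{cases}\theta^*_j+(\log p^{(k)}_j)\,\mathbf e,&j\in S_k,\\[2pt] \log\dfrac{s_k}{C\eta T}\;\mathbf e,&j\notin S_k.\end{cases}$$
*Then $\|w^{(k)}_{mT}-\Lambda^{(k)}\|\to0$ for $m=1$, and uniformly in $m\ge1$ if (4) holds for all large $T$. Also $\|w^{(c)}_{mT}-w^*\|\to0$ uniformly in $m\ge1$.*

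The proof is in Appendix A.5. For a fixed table, $S_k$ is the set of classes that client $k$ holds. We call $c_j=\sum_{k:\,j\in S_k}\pi_k$ the *coverage* of class $j$.

#### 3.2.1 Weight Divergence vs. Coverage

Row $j$ of $\sum_k\pi_k\Lambda^{(k)}$ is $c_j\theta^*_j$ plus an explicit bias. For a fixed cyclic table with $s$ classes per client, $c_j=s/C$ and this bias is common to all rows. Condition (4) holds because $D_T=0$. Hence, uniformly in $m$ and for $\|w^*\|\neq0$,
$$\Big\|w^{(f)}_{mT}-\frac sC\,w^*\Big\|\to0,\qquad\frac{\mathrm{div}_m}{\|w^{(c)}_{mT}\|}\to1-\frac sC.\tag{6}$$
The second quantity is the relative divergence measured in [2]. Its limit depends only on how many classes a client holds. Taking $s=9$ gives the divergence of Partition I.

For a general fixed table, $\Gamma_j=(1-c_j)\log T+O(1)$ and $M_T(p^{(k)})=\frac{s_k}C\log T+O(1)$. Thus $D_T=\|c\|\log T+O(1)$. Condition (4) holds for some $\rho<\rho_0$ and all large $T$ whenever
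$$\|c\|<\rho_0\min_k s_k/C.$$
In Partition II, $c=(1,\frac89,\dots,\frac89)$, so $\|c\|=1/\sqrt{90}<0.106$. For $r\ge0.12$ we have $0.9\rho_0>0.107$, so Proposition 3.2(b) gives the divergence in Table 1.

#### 3.2.2 Accuracy vs. Coverage

The centralized weights stay bounded (Appendix A.4). So for a fixed table, whenever (3) holds, the logits of two classes differ by
$$\big(w^{(f)}_{mT,i}-w^{(f)}_{mT,j}\big)\cdot\phi=(c_i-c_j)\log T+O(1),$$
uniformly in $x$. For large $T$, *FedAvg then predicts only classes of maximal coverage*. This conclusion does not require a well-specified model. In Partition II every input is assigned to class 1, in every round.

For a cyclic table, the weights converge by (6) to a positive multiple of $w^*$. At each $x$ the prediction is eventually a Bayes-optimal class, so the accuracy tends to the Bayes accuracy by dominated convergence. This completes the proof of Table 1.

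## 4 Proposed Solution

We first determine what data sharing achieves, and then remove the leading term of the divergence without it.

### 4.1 Motivation

We model sharing by replacing $p^{(k)}$ with $(1-\varepsilon)p^{(k)}+\varepsilon p$. This multiplies each EMD by $1-\varepsilon$, so EMD predicts little gain from a small $\varepsilon$. The actual gain is larger.

**Proposition 4.1.** *Let $p$ be uniform.*

*(a) With a shared fraction $\varepsilon$, the vector $\Gamma$ equals that of the unshared table with $T$ replaced by*
$$T'=\frac{(1-\varepsilon)T}{1+\varepsilon T/C}.$$
*For a fixed table with coverage $c$ before sharing, $D_T$ therefore becomes $\|c\|\log\min(T,1/\varepsilon)+O(1)$, uniformly in $T\ge1$ and $\varepsilon\in[0,1]$.*

*(b) Consider a well-specified model with $\|w^*\|\ne0$ and a fixed cyclic table with $s$ classes per client. As $T\to\infty$, the relative divergence tends to $1-s/C$ if $\varepsilon T\to0$, and to $0$ if $\varepsilon T\to\infty$, uniformly in $m$.*

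The proof is in Appendix A.6. Sharing begins to act at $\varepsilon$ of order $1/T$. Beyond that point, each doubling of $\varepsilon$ removes the same amount from the leading term, so most of the gain comes from the first small portion. This agrees qualitatively with the steep change in accuracy near the largest EMD reported in [2].

### 4.2 Bias-Correction Strategy

The leading term in (3) involves only the label table, so the server can cancel it. Each client reports $p^{(k)}$ and $L_T(p^{(k)})$ once, and only their weighted sums are needed. After every averaging step, the server adds $\Gamma_j-\bar\Gamma$ to the bias of class $j$.

**Proposition 4.2.** *(a) With this correction, $\mathrm{div}_m\le A$ for every label table, every $m\ge1$ and every $T\ge T_0$. The constants have the same dependence as in Proposition 3.2.*

*(b) For a well-specified model and any fixed table, the table and the first-round client models determine an explicit $\hat w$ with $\|\hat w-w^*\|\to0$ as $T\to\infty$.*

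The proof is in Appendix A.6. Part (a) needs no condition like (4). It removes the unbounded part of the divergence, although it does not by itself guarantee Bayes accuracy.

The correction is a relative of logit adjustment [15]. Li and Zhan [16], Zhang *et al.* [17] and Breitholtz *et al.* [18] handle rare or missing classes by restricting or calibrating the softmax on the clients. Here local training is unchanged, and the appropriate adjustment depends on $T$.

## 5 Conclusion

For a softmax layer under label skew, the weight divergence of FedAvg is governed by how unevenly each class is spread over the clients. We identified its leading term as a vector of Jensen gaps, uniformly over label tables. The formula separates partitions that EMD cannot distinguish, gives an exchange rate between shared data and local steps, and yields a correction at the server.

The analysis assumes fixed features, overlapping classes and exact gradients, and it makes no claim about deep networks. The additive constants can be large when the classes overlap little, so the limits in Table 1 may require very large $T$. When (4) fails, we have determined the divergence in later rounds only up to constant factors.

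## A Appendix

### A.1 Preliminaries

The letter $A$ denotes a positive constant that may change from line to line. In Appendices A.1–A.3, it and the constants in $O(\cdot)$ depend only on the $P_j$, $\eta$ and $\rho$. Later they may also depend on $p_{\min}$ and $w_0$. We fix numbers $\rho<\rho'<\rho''<\rho_0$, and we write $\langle\cdot,\cdot\rangle$ for the bilinear form associated with $\|\cdot\|$.

Let $P_q=\sum_jq_jP_j$. Row $j$ of $\nabla\ell_q(w)$ is $\int f_j\phi\,dP_q-q_j\mathbb E_{P_j}\phi$, and these rows sum to zero. The loss is convex and $B^2$-smooth, with $\|\nabla\ell_q\|\le2B$. For $w^+=w-\eta\nabla\ell_q(w)$ and every $v$,
$$\|w^+-v\|^2\le\|w-v\|^2-2\eta\big(\ell_q(w^+)-\ell_q(v)\big).\tag{7}$$
This follows by adding the inequalities $\ell_q(w^+)\le\ell_q(w)-\frac\eta2\|\nabla\ell_q(w)\|^2$ and $\ell_q(w)\le\ell_q(v)+\langle\nabla\ell_q(w),w-v\rangle$.

Let $h(\xi)=\min(\xi^2,|\xi|)$, so that $h(\xi\xi')\ge h(\xi)h(\xi')$. The support of $\mu$ lies in no hyperplane. Compactness of the unit sphere therefore gives the first two of the bounds
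$$\mathbb E_\mu|v\cdot\phi|\ge\frac{|v|}A,\qquad\mathbb E_\mu h(v\cdot\phi)\ge\frac{h(|v|)}A,\qquad\ell_q(w)\ge\frac{\min_jq_j}{A}\,\|w\|.\tag{8}$$
The third follows from the first, overlap, and the inequality $-\log f_i-\log f_j\ge|(w_i-w_j)\cdot\phi|$.

**Lemma A.1.** *For every unit vector $v\in\mathbb R^{d+1}$ there is a function $\psi$ with $0\le\psi\le A$ and $\mathbb E_\mu[\psi\phi]=\mathbf e+\rho''v$.*

*Proof.* The vectors $\mathbb E_\mu[\psi\phi]$, with $\psi\ge0$ bounded, form a convex cone. Normalized indicators of small balls show that its closure contains $(x,1)$ for every $x$ in the support of $\mu$. The closure therefore contains $\{(x,b):|x|\le rb\}$, and hence the ball of radius $\rho_0$ about $\mathbf e$.

A convex set has the same interior as its closure, so the cone contains the open ball. The closed ball of radius $\rho''$ lies in a polytope whose vertices are in this open ball. Take convex combinations of the finitely many functions that represent the vertices. ∎

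### A.2 The Reference Path

Fix $q$ and a set $S$ of $s$ classes on which $q$ is positive. Assume that $S$ contains a most frequent class, which we call class 1.

**Lemma A.2.** *There are vectors $\theta_i$, $i\in S$, with $|\theta_i|\le A$, and a measure $\nu$ with $1/A\le d\nu/d\mu\le A$, such that*
$$\int\phi\,d\nu=\mathbf e,\qquad\sum_{i\in S}q_ie^{\theta_i\cdot\phi}\,d\nu=\sum_{i\in S}q_i\,dP_i,\qquad\int e^{\theta_i\cdot\phi}\phi\,d\nu=\mathbb E_{P_i}\phi\quad(i\in S).\tag{9}$$

*Proof.* The claim is unchanged by rescaling $q$, so assume $\sum_{i\in S}q_i=1$. Then $q_1\ge1/C$, and $P=\sum_{i\in S}q_iP_i$ has density in $[\kappa,C]$ with respect to $\mu$.

By the argument for (8), the cross-entropy of the softmax model on the classes $S$ has a minimizer. Write its rows as $v_i+(\log q_i)\mathbf e$, with $v_1=0$. Put
$$\zeta=\log\sum_{i\in S}q_ie^{v_i\cdot\phi}\ge\log q_1\ge-\log C,\qquad y_i=v_i\cdot\phi-\zeta.$$
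Stationarity says that $\mathbb E_P[e^{y_i}\phi]=\mathbb E_{P_i}\phi$. In particular $\mathbb E_Pe^{y_i}=1$.

Class 1 contributes $q_1\mathbb E_{P_1}[\zeta-\log q_1]$ to the minimal loss, which is at most $\log C$. Hence $\mathbb E_\mu|\zeta|\le A$. Since $\mathbb E_P(y_i)_+\le\mathbb E_Pe^{y_i}=1$, overlap gives $\mathbb E_{P_i}(v_i\cdot\phi)_+\le A$. On the other hand, $\xi e^\xi\ge e^\xi-1$ gives
$$\mathbb E_{P_i}[v_i\cdot\phi]=\mathbb E_P\big[e^{y_i}(y_i+\zeta)\big]\ge-\log C.$$
So $\mathbb E_{P_i}|v_i\cdot\phi|\le A$, and $|v_i|\le A$ by (8). The measure $\nu_0=e^{-\zeta}P$ therefore has density between $1/A$ and $A$.

Now consider the function $g\mapsto\int e^{g\cdot\phi}d\nu_0-g\cdot\mathbf e$. For $g\ne0$, take $\psi$ from Lemma A.1 with $v=g/|g|$. We have $\frac{d\nu_0}{d\mu}e^\xi\ge\psi\xi-A$ for all real $\xi$, so the function is at least $\rho''|g|-A$. Its value at $0$ is at most $A$, so it has a minimizer $g$ with $|g|\le A$. Put $\nu=e^{g\cdot\phi}\nu_0$ and $\theta_i=v_i-g$. Stationarity in $g$ gives the first identity in (9). The other two follow from $e^{\theta_i\cdot\phi}\nu=e^{y_i}P$. ∎

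In a well-specified model, $P_j=e^{v_j\cdot\phi}\nu_0$ for all $j$, where $v_j=w^*_j-(\log p_j)\mathbf e$ and $\nu_0=P_p/\sum_ie^{w_i^*\cdot\phi}$. The last paragraph of the proof then produces $\theta^*_j$ and $\nu^*$ satisfying (5). These satisfy Lemma A.2 for every $q$ and $S$, and we use them in that case.

For $t\ge1$ let $a_t=s/(C\eta t)$. The *reference path* $\Lambda_t$ has rows
$$\Lambda_{t,j}=\theta_j+(\log q_j)\mathbf e\quad(j\in S),\qquad\Lambda_{t,j}=(\log a_t)\mathbf e\quad(j\notin S).$$
Let $w_t$ be any gradient descent trajectory for $\ell_q$, and put
$$z_t=\|w_t-\Lambda_t\|,\qquad u=\min_{i\in S}q_i,\qquad\delta=\sum_{j\notin S}q_j.$$

**Lemma A.3.** *There is an integer constant $N\ge2$ such that, whenever $ut\ge N$,*
$$z_t^2\le z_{t-1}^2-\frac{2s}{Ct}\max\Big\{\rho'z_t-A,\ \frac{h(z_t)}A\Big\}+A\Big(\frac1{ut^2}+\delta\Big)(1+z_t).\tag{10}$$

*Proof.* Write $\Delta=w_t-\Lambda_t$, and let $\Delta_S$ be the mean of its rows in $S$. Put
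$$\omega=\max_{i,i'\in S}|\Delta_i-\Delta_{i'}|,\qquad J=\frac sC\sum_{j\notin S}(\Delta_S-\Delta_j)\cdot\mathbf e=\sum_{j\notin S}(\bar\Delta-\Delta_j)\cdot\mathbf e.$$

*Step 1: the gradient on the path.* Let $G=\sum_{i\in S}q_ie^{\theta_i\cdot\phi}$ and $Z=G+(C-s)a_t$. Both lie between $1/A$ and $A$, and $G/Z=1-O(1/t)$. The prediction $f_j(x,\Lambda_t)$ is $q_je^{\theta_j\cdot\phi}/Z$ for $j\in S$, and $a_t/Z$ otherwise. By (9), $P_q$ is the sum of $G\nu$ and a measure of mass $\delta$.

Using (9) again, row $j$ of $\nabla\ell_q(\Lambda_t)$ equals
$$O(t^{-1}+\delta)\quad(j\in S),\qquad a_t\mathbf e+O(t^{-2}+\delta)\quad(j\notin S).$$
These rows sum to zero, so we may pair them with $\Delta_j-\Delta_S$ in place of $\Delta_j$. This gives
$$\eta\langle\nabla\ell_q(\Lambda_t),\Delta\rangle=-\frac Jt+O\Big(\frac\omega t+(t^{-2}+\delta)z_t\Big).\tag{11}$$

*Step 2: the motion of the path cancels $J$.* We have $\langle\Lambda_t-\Lambda_{t-1},\Delta\rangle=J\log\frac t{t-1}$, and hence
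$$\|w_t-\Lambda_{t-1}\|^2\ge z_t^2+\frac{2J}t-\frac{Az_t}{t^2}.$$
By convexity and Step 1,
$$\ell_q(\Lambda_{t-1})-\ell_q(\Lambda_t)\le\|\nabla\ell_q(\Lambda_{t-1})\|\,\|\Lambda_t-\Lambda_{t-1}\|\le A(t^{-2}+\delta).$$
Let $\mathcal B=\ell_q(w_t)-\ell_q(\Lambda_t)-\langle\nabla\ell_q(\Lambda_t),\Delta\rangle$. Apply (7) with $w=w_{t-1}$ and $v=\Lambda_{t-1}$, and insert the last two displays and (11). The terms $2J/t$ cancel, leaving
$$z_t^2\le z_{t-1}^2-2\eta\mathcal B+\frac{A\omega}t+A(t^{-2}+\delta)(1+z_t).\tag{12}$$

*Step 3: a lower bound for $\mathcal B$.* Let $\chi(\xi)=e^\xi-1-\xi$ and $\tau(x)=\log\sum_jf_j(x,\Lambda_t)e^{\Delta_j\cdot\phi}$. With $f_j=f_j(x,\Lambda_t)$, we have $\sum_jf_je^{\Delta_j\cdot\phi-\tau}=1$. Therefore
$$\mathcal B=\int\Big(\tau-\sum_jf_j\,\Delta_j\cdot\phi\Big)dP_q=\int\sum_jf_j\,\chi(\Delta_j\cdot\phi-\tau)\,dP_q.$$
Put $X_j=\int\chi(\Delta_j\cdot\phi-\tau)\,d\nu\ge0$. Since $P_q\ge G\nu$,
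$$\mathcal B\ge\frac uA\sum_{i\in S}X_i+\Big(1-\frac At\Big)a_t\sum_{j\notin S}X_j.\tag{13}$$

We have $\chi\ge h/3$ and $h(\xi-\xi')\le4h(\xi)+4h(\xi')$. With (8), these give $X_i+X_j\ge h(|\Delta_i-\Delta_j|)/A$. Hence
$$\sum_{i\in S}X_i\ge\frac{h(\omega)}A,\qquad\sum_{j=1}^CX_j\ge\frac{h(z_t)}A.\tag{14}$$

Next fix $j$, and let $v$ be a unit vector with $v\cdot(\Delta_j-\Delta_1)=|\Delta_j-\Delta_1|$. Multiplying the function from Lemma A.1 by $d\mu/d\nu$, we obtain $0\le\psi\le A$ with $\int(\psi-1)\phi\,d\nu=\rho''v$. For all real $\xi$ we have $\chi(\xi)\ge(\psi-1)\xi-A$ and $|\xi|\le1+3\chi(\xi)$. Thus
$$X_j\ge\rho''|\Delta_j-\Delta_1|-A-A\int|\Delta_1\cdot\phi-\tau|\,d\nu\ge\rho''|\Delta_j-\Delta_1|-A(1+X_1).$$
Since $z_t\le\sum_j|\Delta_j-\Delta_1|$, summing over $j$ gives a constant $A_1$ with
$$\sum_{j=1}^CX_j+A_1X_1\ge\rho''z_t-A_1.\tag{15}$$

Note that $t\ge N$ and $a_t\le u/(\eta N)$. Choose $N$ so large that, in (13), $1-A/t\ge\rho'/\rho''$ and $u/(2A)\ge(1+A_1)a_t$. Then
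$$\mathcal B\ge\frac u{2A}\sum_{i\in S}X_i+\frac{\rho'}{\rho''}\,a_t\Big(\sum_{j=1}^CX_j+A_1X_1\Big).$$
By (14) and (15), with a new constant $A$,
$$\mathcal B\ge\frac{u\,h(\omega)}A+a_t\max\Big\{\rho'z_t-A,\ \frac{h(z_t)}A\Big\}.$$

*Step 4: absorbing $\omega$.* Insert this bound in (12). The terms containing $\omega$ are at most $A\omega/t-u\,h(\omega)/A$. If $\omega\ge1$, this is nonpositive once $N\ge A^2$. If $\omega\le1$, it is at most $A^3/(4ut^2)$. Since $\eta a_t=s/(Ct)$ and $u\le1$, (10) follows. ∎

### A.3 Proof of Proposition 3.1

Let $w_t$ be the trajectory started at $w$, and put $E_t=\|w_t-L_t(q)\otimes\mathbf e\|$. Then $E_0=\|w\|$ and $|E_t-E_{t-1}|\le A$. This proves (2) for $T\le CN$, where $M_T(q)$ is bounded. It also gives $E_{CN}\le\|w\|+A$.

For $t\ge CN$ let $S_t=\{j:tq_j\ge N\}$. This set contains a most frequent class and grows with $t$. So the integers in $[CN,T]$ split into at most $C$ intervals on which $S_t$ is constant.

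Consider one such interval $[t_1,t_2]$, with set $S$ and reference path $\Lambda_t$. On it, $q_j+1/t$ is within a constant factor of $q_j$ for $j\in S$, and of $a_t$ for $j\notin S$. The $\theta_j$ are bounded, and the common bias $\log t$ does not affect $\|\cdot\|$. Hence
$$|E_t-z_t|\le A.\tag{16}$$

Let $\beta_t=A\big(1/(ut^2)+\delta\big)$ be the coefficient in (10), and let $\lambda_t=\rho|S_t|/(Ct)\le1/t$. Since $ut_1\ge N$ and $\delta t_2\le CN$, we have $\sum_{t_1<t\le t_2}\beta_t\le A$. Choose a constant $Y\ge1$ such that $Y\ge2\beta_t$ for these $t$ and $(\rho'-\rho)Y\ge A$.

If $z_t\ge Y$, then (10) gives
$$z_t^2+2(\lambda_t-\beta_t)z_t\le z_{t-1}^2.$$
The inequality $\sqrt{1+\xi}\ge1+\xi/2-\xi^2/2$ holds for $\xi\ge-1$. Applying it with $\xi=2(\lambda_t-\beta_t)/z_t$, we obtain in all cases
$$z_t\le\max\big\{Y,\ z_{t-1}-\lambda_t+\beta_t+2(\lambda_t-\beta_t)^2\big\}.$$
The terms $\beta_t+2(\lambda_t-\beta_t)^2$ have a bounded sum over the interval. Iterating and using (16),
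$$E_{t_2}\le\Big(E_{t_1}-\sum_{t_1<t\le t_2}\lambda_t\Big)_++A.$$

We now chain the at most $C$ intervals. Each step between two intervals costs a constant, so
$$E_T\le\Big(\|w\|-\frac\rho C\sum_{t=CN}^T\frac{|S_t|}t\Big)_++A.$$
A class with $q_j>0$ belongs to $S_t$ from time $\max(CN,\lceil N/q_j\rceil)\le CN/q_j$ onward. Its contribution to the sum is therefore at least
$$\Big(\log\frac{Tq_j}{CN}\Big)_+\ge\log(1+Tq_j)-\log(2CN).$$
Thus $\frac1C\sum_t|S_t|/t\ge M_T(q)-A$, which gives (2). ∎

### A.4 Proof of Proposition 3.2

For all $t$ we have $\|L_t(p)\|\le\sqrt C\log(1/p_{\min})$. Proposition 3.1 with $q=p$ therefore gives $\|w^{(c)}_t\|\le A$.

Write $W_m=w^{(f)}_{mT}$ and $M=\min_kM_T(p^{(k)})$. Since $\prod_j(1+Tq_j)\ge1+T$ for every $q$, we have $M\ge\frac1C\log(1+T)$. Also $\sum_k\pi_kL_T(p^{(k)})=L_T(p)-\Gamma$. Apply Proposition 3.1 to each client, with $\rho'$ in place of $\rho$, and average. For a constant $A_0$ this gives
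$$\|W_m+\Gamma\otimes\mathbf e\|\le\big(\|W_{m-1}\|-\rho'M\big)_++A_0.\tag{17}$$

*(a)* Take $m=1$ in (17), and use the bound on $w^{(c)}_T$.

*(b)* Choose $T_0$ so that $(\rho'-\rho)M\ge\max(A_0,\|w_0\|)$. Then $\|W_0\|\le\rho'M$. If $\|W_{m-1}\|\le\rho'M$, the right side of (17) equals $A_0$, and (4) gives $\|W_m\|\le D_T+A_0\le\rho'M$. By induction, (3) holds for all $m$.

*(c)* Eq. (17) gives $\|W_m\|+\|W_{m+1}\|\ge D_T-A_0$, which proves the lower bound. If (4) holds, the upper bound follows from (b). Otherwise $D_T>\frac\rho C\log T$, and it suffices to show that $\|W_m\|\le A\log T$ for all $m$.

By Proposition 3.1, any run of at most $T$ local steps increases the norm by at most $A_2\log T$, for a constant $A_2$. By (8), $\ell_p(w)\ge\alpha\|w\|$ for a constant $\alpha\in(0,1]$.

Consider a round that starts at $w$, with $R=\|w\|$. Let $n=\lfloor\alpha R/16\rfloor$ and suppose that $n\le T$. One step changes a local loss by at most $4\eta B^2\le4$. Sum (7), with $v=0$, over the first $n$ local steps, and average over the clients. Writing $w^{(k)}_n$ for the local models after these steps,
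$$\sum_k\pi_k\|w^{(k)}_n\|^2\le R^2-2\eta n\,(\alpha R-\log C-4n).$$
If $R$ exceeds a suitable constant $R_0$, then $n\ge\alpha R/32$ and the bracket is at least $\alpha R/2$. The right side is then at most $(1-\eta\alpha^2/32)R^2$. By Jensen's inequality, the round ends at a point of norm at most
$$(1-\eta\alpha^2/64)R+A_2\log T.$$
If $R\le R_0$, it ends at a point of norm at most $R_0+A_2\log T$.

Choose a constant $A_3$ large, and then choose $T_0$ so that $\alpha A_3\log T\le16T$ for $T\ge T_0$. The ball of radius $A_3\log T$ then contains $w_0$ and is mapped into itself by each round. ∎

### A.5 Proof of Proposition 3.6

Fix a client, and put $q=p^{(k)}$ and $S=S_k$. Then $uT\to\infty$ and $\delta T\to0$. For large $T$, the set $S$ contains a most frequent class. Build the reference path from $\theta^*$ and $\nu^*$, so that $\Lambda_T=\Lambda^{(k)}$.

Every round under consideration starts at a point of norm at most $\rho M_T(q)+A$. This is immediate for $m=1$, and it follows from Proposition 3.2(b) under (4). We count $t$ from the start of the round.

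Fix an integer $n\ge2$ and consider $T/n\le t\le T$. Here $M_t(q)\ge M_T(q)-\log n$, and $M_T(q)\to\infty$. For all sufficiently large $T$, Proposition 3.1 with $\rho'$ thus gives $E_t\le A$, where $A$ does not depend on $n$ or $m$. For large $T$ we also have $ut\ge N$ and $\delta t\le1$ on this window. The argument for (16) then gives $z_t\le A$, and so $h(z_t)\ge z_t^2/A$.

Lemma A.3 now provides a constant $\gamma\in(0,1]$ such that
$$\Big(1+\frac\gamma t\Big)z_t^2\le z_{t-1}^2+A\Big(\frac1{ut^2}+\delta\Big).$$
Iterating from $\lceil T/n\rceil$ to $T$,
$$z_T^2\le An^{-\gamma/2}+A\Big(\frac n{uT}+\delta T\Big).$$
Let $T\to\infty$ and then $n\to\infty$. This shows that $z_T\to0$, uniformly over the rounds considered.

The same argument with $q=p$ and $S=\{1,\dots,C\}$ shows that $\|w^{(c)}_t-w^*\|\to0$ as $t\to\infty$, which gives the last claim. ∎

### A.6 Proofs of Propositions 4.1 and 4.2

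*Proposition 4.1(a).* For every $\xi\in[0,1]$,
$$1+T\big((1-\varepsilon)\xi+\varepsilon/C\big)=(1+\varepsilon T/C)(1+T'\xi).$$
Apply this with $\xi=p^{(k)}_j$ and with $\xi=p_j=1/C$. The common factor cancels in (1), which proves the first claim. For a fixed table it follows that $\Gamma_j=(1-c_j)\log(1+T')+O(1)$. Finally, $1+T'$ is within a factor depending only on $C$ of $\min(T,1/\varepsilon)$.

*Proposition 4.1(b).* The table remains cyclic after sharing, so $D_T=0$ and (4) holds. If $\varepsilon T\to0$, Proposition 3.6 applies with $S_k$ equal to the original support of client $k$. If $\varepsilon T\to\infty$, it applies with $S_k=\{1,\dots,C\}$. The computation leading to (6) gives the two limits. ∎

*Proposition 4.2(a).* With the correction, (17) becomes $\|W_m\|\le(\|W_{m-1}\|-\rho'M)_++A_0$. For $T\ge T_0$ we have $\rho'M\ge\max(A_0,\|w_0\|)$, so $\|W_m\|\le A_0$ for all $m\ge1$ by induction. The centralized iterates are also bounded.

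*Proposition 4.2(b).* If some client $k$ holds every class, put
$$\hat w_j=w^{(k)}_{T,j}+\log\big(p_j/p^{(k)}_j\big)\,\mathbf e.$$
Otherwise, for each class $j$, choose a client $k$ that holds $j$ and a class $j'$ that this client lacks, and put
$$\hat w_j=w^{(k)}_{T,j}-w^{(k)}_{T,j'}+\log\frac{s_k\,p_j}{C\eta T\,p^{(k)}_j}\;\mathbf e.$$
In both cases, Proposition 3.6 with $m=1$ shows that the rows $\hat w_j$ converge to $\theta^*_j+(\log p_j)\mathbf e$, up to a common shift. Hence $\|\hat w-w^*\|\to0$. ∎
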